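# Leading Questions in Conversational Recommendation: The Price of Choosing Among Smoothed Key Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender with smoothed key terms draws $K$ Gaussian-perturbed queries in $\mathbb R^d$, and one of them is answered. The perturbation is meant to make every answer informative. We ask how much of that information the *choice* can destroy when all answers are truthful. We first show that gradient-based EVOI can ask leading questions. On an explicit instance, it biases the ridge estimate by $\Theta(K^2d/n)$ after $n$ queries, and we compute the leading constant. Ridge regression then needs $\widetilde\Theta(K^2d)$ queries, as many as under the worst selection rule. We then determine the best error that any estimator can guarantee when the rule is unknown. Up to logarithmic factors, it is
$$\min\Big\{1,\ \sqrt{\tfrac{d+K^2}{n}}+\tfrac{Kd}{n}\Big\}.$$
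Our algorithm `ConDebias` attains this rate in $O(d^2)$ time per query. For large $n$ it also attains the exact minimax error $(1+o(1))\sqrt{(d+K^2/\pi)/n}$. The lower bound holds even if the estimator sees the rejected queries. In particular, a user who picks which query to answer can conceal her opinion of an item for about $Kd$ rounds without lying.

## CCS Concepts

• **Information systems** → **Recommender systems**; • **Theory of computation** → **Online learning theory**.

## Keywords

Preference Elicitation, Smoothed Analysis, Adaptive Data Collection, Minimax Estimation

## 1 Introduction

A recommender that knows little about a new user can learn faster by asking questions. Conversational bandits [2, 3] model each question as a *key term* whose answer is a noisy linear measurement of the user's preference vector.

A recent mechanism [1] generates questions in two steps. It perturbs all $K$ key terms with Gaussian noise, and then selects one by *gradient-based expected value of information (EVOI)*. Its analysis regards the second step as nearly harmless: the selected query is claimed to retain a second moment of order $1/\log K$ in every direction.

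There are two reasons to examine this step more closely. First, the EVOI score is quadratic in the query and depends on earlier estimation errors, so it can correlate new questions with old noise. Second, all scores tie at the first query of a round. Under the schedule analyzed in [1], every query is the first of its round, so *every* selection rule is a valid implementation. One may even display the menu and let the user choose. *How accurately can preferences be learned when each query is merely one of $K$ smoothed candidates?*

We answer this question with three results.

- **The Bias of Gradient-based EVOI.** We analyze the feedback between EVOI and ridge regression in a long conversation and find the leading term of the resulting bias (Theorem 1).
- **An Optimal Estimator.** We give an estimator that works under every selection rule. It reduces the query complexity from $\widetilde\Theta(K^2d)$ to $\widetilde O(Kd+K^2)$ (Theorem 2).
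- **Matching Lower Bounds.** We prove that the term $Kd/n$ is unavoidable (Theorem 3). For a single item, this term vanishes abruptly near $n=K^2d$ (Corollary 1).

The eigenvalue lemma of [1] turns out to be false. We show by another argument that its UCB regret rate survives up to logarithmic factors (Proposition 1).

## 2 Related Work

Two lines of research are closest to ours.

The first is *smoothed analysis*. Kannan et al. [5] and Sivakumar et al. [6] show that a context chosen by a linear score remains diverse. The mechanism of [1] and the algorithm CLiSK [4] bring this idea to key terms. Choosing among independent samples also underlies the coupling used in smoothed online learning [7], where Block et al. [8] and Chen and Yu [9] study cumulative prediction error. These works do not determine the minimax error of parameter estimation under arbitrary selection.

The second is *regression with adaptively collected data*. Self-normalized bounds [10] and the small-ball method [11] give error $\widetilde O(K\sqrt{d/n})$ in our model. Adaptivity is known to inflate the error of one coordinate by $\sqrt d$ relative to the realized design [13, 15]. Lin et al. [14] avoid this loss when few coordinates are adaptive and $n\gg d^2$. In our model every coordinate may be adaptive, and we cover sample sizes down to $n=d$.

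Our estimator builds on the W-decorrelation of Deshpande et al. [12], from which we take the error decomposition and the greedy choice of weights. Khamaru et al. [13] apply that method to rescaled covariates. The additions here are a gradually injected target, a preconditioner with bounded total leverage, and an analysis that is tight below $n=K^2d$.

Our lower bound uses the belief splitting of Aumann and Maschler [17] and the near constancy of Gaussian lattice sums [18]. Jin [16] correlates action menus with a Gaussian parameter to prove regret lower bounds. Our menus are independent of the parameter, and only the choice depends on it.

## 3 Background and Problem Formulation

Let $K\ge2$ and $L=\log(nK)$. Throughout, $C_*L\le d\le n$ for a large absolute constant $C_*$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide absolute powers of $L$. We write $\|x\|_V^2=x^\top Vx$ and $\mathbf e_1=(1,0,\dots,0)$.

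### 3.1 Smoothed Key Terms and Selection Rules

Fix key terms $\mu_1,\dots,\mu_K$ and a preference vector $\theta^*$, all of norm at most one. At step $t\le n$, a fresh *menu* of independent candidates $X_{t,k}\sim\mathcal N(\mu_k,I_d)$ is drawn. A *selection rule* picks one candidate $x_t$, using the menu, the past and private randomness. The answer is
$$y_t=x_t^\top\theta^*+\eta_t,$$
with fresh noise $\eta_t\sim\mathcal N(0,1)$. We write $\mathbb E_{t-1}$ for expectation given everything before menu $t$, and $M_t=\mathbb E_{t-1}[x_tx_t^\top]$.

This is Definition 1 of [1] with $\sigma=1$ and two changes. We omit the truncation, which alters the law of the menus by at most $1/n$ in total variation if its level is at least $4\sqrt L$. We also allow $\|\mu_k\|<1$, and our lower bounds use $\mu_k=0$.

For a fixed unit item vector $a$, define the minimax errors
$$\mathcal E_{\rm all}=\inf_{\widehat\theta}\sup\big(\mathbb E\|\widehat\theta-\theta^*\|^2\big)^{1/2},\qquad \mathcal E_{\rm item}=\inf_{\widehat v}\sup\big(\mathbb E(\widehat v-a^\top\theta^*)^2\big)^{1/2}.$$
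Estimators see all menus, choices and answers. The suprema range jointly over key terms, $\theta^*$ and rules. A rule may therefore be tailored to $\theta^*$, as it is when the user chooses.

For independent standard normal variables $Z_k$, let
$$\rho=\mathbb E\min_{k\le K}Z_k^2 .$$
Then $\rho=\Theta(K^{-2})$, $\rho\le1-2/\pi$, and $K^2\rho\to\pi$ as $K\to\infty$.

### 3.2 Gradient-based EVOI

The ridge estimate is $\widehat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$, where $V_t=I+\sum_{s\le t}x_sx_s^\top$. Given an arm set $\mathcal A$, a step size $\alpha>0$ and the estimate $\theta^{\rm prior}$ from the start of the conversation, gradient-based EVOI selects the candidate $x$ maximizing
$$\max_{a\in\mathcal A}\Big\{a^\top\theta^{\rm prior}+\alpha\,(a^\top x)\,x^\top(\widehat\theta_{t-1}-\theta^{\rm prior})\Big\}.\tag{1}$$

Suppose $\mathcal A=\{-\mathbf e_1\}$ and $\widehat\theta_{t-1}-\theta^{\rm prior}=\mathbf e_1$. Then (1) picks the candidate whose first coordinate is smallest in absolute value. If the key terms are orthogonal to $\mathbf e_1$, this gives $\lambda_{\min}(M_t)\le\rho$, also for unit key terms and truncated noise. So the $1/\log K$ bound in Lemma 1 of [1] fails. Its proof treats the coefficient $x^\top(\widehat\theta_{t-1}-\theta^{\rm prior})$ as independent of the perturbation.

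## 4 Key Techniques

### 4.1 The Spectrum of a Selected Query

A rule can shrink one eigenvalue of $M_t$ to $\rho$, but it cannot shrink many at once. We prove that
$$\operatorname{tr}M_t^{-1}\le\Gamma:=d+1/\rho+C\big(K+\sqrt{d\log K}\big).$$
The dimension and the menu size thus enter the variance additively. The product $K^2d$ in the error of ridge regression comes from bias.

### 4.2 Concealment by Choice

Consider two hypotheses, under which the user likes or dislikes an item. Each has its own Gaussian posterior for her remaining preferences. She shortlists the queries on which the two hypotheses nearly agree, and randomizes within the shortlist.

Her choice is itself evidence about her preferences. We arrange for it to move the two posteriors in opposite directions, by exactly the amount that makes them predict the same answer. The answer then says nothing about which hypothesis holds. Each round consumes posterior variance, and the available variance determines the rate $Kd/n$.

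## 5 Algorithm Design

`ConDebias` corrects a pilot estimate using weights $z_t$ that are fixed before $y_t$ is seen.

**Algorithm 1: ConDebias**

**Input:** $n$, $L$, and $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small absolute constant.

**Init:** $W_0=4dI$, $R_0=0$, $m=\lceil(1-\epsilon)n\rceil$.

1. For $t=1,\dots,n$:
   - Set $P_{t-1}=\epsilon^3\big(\frac1{4d}I+\frac n{dL}W_{t-1}^{-1}\big)$ and $h_t=x_t^\top P_{t-1}x_t$.
   - Set $\bar R_t=R_{t-1}+\mathbb 1\{t\le m\}I$ and $z_t=\bar R_t^\top P_{t-1}x_t/(1+h_t)$.
   - Update $R_t=\bar R_t-x_tz_t^\top$ and $W_t=W_{t-1}+x_tx_t^\top$.
2. Compute the pilot $\theta^0=W_n^{-1}\sum_tx_ty_t$.
3. Compute $\widetilde\theta=\theta^0+\frac1m\sum_tz_t(y_t-x_t^\top\theta^0)$.
4. Return $\widetilde\theta$ projected onto the unit ball. For an item $a$, return $a^\top\widetilde\theta$ clipped to $[-1,1]$.

Since $R_n=mI-\sum_tx_tz_t^\top$, we have
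$$\widetilde\theta-\theta^*=\frac1m\sum_tz_t\eta_t+\frac1mR_n^\top(\theta^0-\theta^*).\tag{2}$$
The preconditioner $P_t$ concentrates the correction on directions in which the pilot is unreliable. The last $n-m$ steps only shrink $R_t$. Rank-one updates give a cost of $O(d^2)$ per query, and rejected candidates are never used.

## 6 Theoretical Analysis

Theorems 1, 2 and 3 are proved in Appendices B, C and D, respectively.

**Theorem 1** (Bias of gradient-based EVOI).

*(a) Under any rule, if $n\ge CdL$, then $\|\widehat\theta_n-\theta^*\|\le CK\sqrt{dL/n}$ with probability at least $1-n^{-4}$.*

*(b) Let $\mu_k=0$, $\theta^*=\mathbf e_1$, $\mathcal A=\{-\mathbf e_1\}$ and $\theta^{\rm prior}=0$. Run one conversation of $n$ queries by rule (1), breaking the initial tie by index. There is an absolute constant $C_0$ such that, if $K^2dL^{C_0}\le n\le K^2d^2L^{-C_0}$, then with probability at least $1-C/L$,*
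$$\mathbf e_1^\top(\widehat\theta_n-\theta^*)=\big(1+O(1/L)\big)\,\frac{1-\rho}{2\rho}\cdot\frac dn .$$

At the lower end of this range, (b) matches the universal bound (a) up to logarithmic factors.

**Theorem 2** (Error of ConDebias). *Let*
$$\beta=C\epsilon^{-3/2}\,\frac{KdL}{n}\exp\Big(-\frac{c\,\epsilon^4n}{K^2d}\Big)+\frac C{n^2}.$$
*Under any rule, the root mean squared error of* `ConDebias` *is at most $(1+C\epsilon)\sqrt{\Gamma/n}+\beta$ for $\theta^*$, and at most $(1+C\epsilon)/\sqrt{\rho n}+\beta$ for $a^\top\theta^*$.*

**Theorem 3** (Lower bounds).

*(a) We have $\mathcal E_{\rm item}^2\ge\dfrac1{\rho n+20}$ and $\mathcal E_{\rm all}^2\ge\dfrac1{\rho n+20}+\dfrac{d-1}{n+20d}$.*

*(b) If $n\le cK^2d/L^3$, then $\mathcal E_{\rm all}\ge\mathcal E_{\rm item}\ge c\min\Big\{1,\dfrac{Kd}{nL^{5/2}}\Big\}$.*

**Corollary 1** (Minimax errors).

1. $\mathcal E_{\rm all}=\widetilde\Theta\big(\min\{1,\sqrt{(d+K^2)/n}+Kd/n\}\big)$.
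2. *If $n\le cK^2d/L^3$, then* $\mathcal E_{\rm item}=\widetilde\Theta\big(\min\{1,K/\sqrt n+Kd/n\}\big)$.
3. *If $n/(K^2dL)\to\infty$, then $\mathcal E_{\rm item}\sim1/\sqrt{\rho n}$ and $\mathcal E_{\rm all}\sim\sqrt{(d+K^2/\pi)/n}$.*

*Proof.* For the first two parts, take $\epsilon=\epsilon_0$. Outside the range of Theorem 3(b), $Kd/n=\widetilde O(\sqrt{d/n})$, so Theorem 3(a) suffices. For the last part, take $\epsilon^4=CK^2dL/n$, which gives $\beta=O(1/n)$. The standing assumption forces $d\to\infty$, and hence $\Gamma\sim d+1/\rho\sim d+K^2/\pi$. ∎

When $K$ and $d/K^2$ both exceed large powers of $L$, parts 2 and 3 describe an abrupt transition. As $n$ crosses a polylogarithmic window around $K^2d$, the item error falls from $\widetilde\Theta(1/K)$ to $\widetilde\Theta(1/\sqrt d)$.

The term $Kd/n$ is the price of not knowing the rule. If the matrices $M_t$ are disclosed, the classical weighted estimator $\frac1n\sum_tM_t^{-1}x_ty_t$ has conditionally unbiased terms. Its mean squared error is $O(L\Gamma/n)$, because $\mathbb E_{t-1}\|M_t^{-1}x_t\|^2\le\Gamma$, $\|M_t^{-1}\|\le1/\rho$, and $y_t^2\le CL$ outside probability $e^{-10L}$. Theorem 3(a) still applies, since its proof uses one fixed rule.

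**Table 1: Worst-case comparison, ignoring logarithmic factors.**

| Estimator | Given $M_t$ | Error bound | Queries for error $1/\mathrm{polylog}$ |
|---|:---:|---|---|
| Ridge, as in [1] | ✗ | $K\sqrt{d/n}$ | $K^2d$ |
| ConDebias (optimal) | ✗ | $\sqrt{(d+K^2)/n}+Kd/n$ | $Kd+K^2$ |
| Inverse weighting (optimal) | ✓ | $\sqrt{(d+K^2)/n}$ | $d+K^2$ |

Cumulative regret behaves differently from estimation error, because recommendations can explore the few directions that the queries neglect. The following is proved in Appendix E.

**Proposition 1** (Regret under any rule). *Take $n=T$ in the standing assumption. Run Algorithm 2 of [1] with any selection rule, regularizer $1$, confidence radius $C\sqrt{dL}$ and schedule $b(t)=bt$, where $b\in(0,1)$. With probability at least $1-1/T$, its regret is $O\big(\sqrt{dLT(1/b+L^2)}+dL^2/b\big)$.*

## 7 Conclusion

We determined, up to logarithmic factors, how much a choice among smoothed key terms can cost in preference estimation, and gave an efficient optimal estimator. Gradient-based EVOI with ridge regression can pay the largest possible price. That result concerns one long conversation on a particular instance, and does not contradict the short-conversation experiments of [1]. The exact logarithmic factors and the shape of the transition at $n\approx K^2d$ remain open.

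## A Technical Lemmas for Smoothed Key Terms

The standard facts (F1)–(F6) are stated in Appendix F.

Let $Y=\min_k|Z_k|$. Then $\Pr(Y\le s)\le Ks$ and $\Pr(Y>s)\le e^{-Ks\sqrt{2/\pi}}$, and $KY$ converges in law to an exponential variable of rate $\sqrt{2/\pi}$. This gives $\mathbb EY^4\le C\rho^2$ and the asymptotics of $\rho$ in Section 3.1. The bound $1-2/\pi$ is the value at $K=2$.

For a vector $u$ determined before menu $t$, let $\chi_t(u)=1$ if $|u^\top x_t|<\|u\|/(4K)$, and $\chi_t(u)=-1$ otherwise. A union bound over the menu shows that $\chi_t(u)=1$ has conditional probability at most $1/5$. Hence
$$\mathbb E_{t-1}e^{s\chi_t(u)}\le1\quad(0\le s\le1),\qquad \mathbb E_{t-1}e^{\chi_t(u)}\le e^{-1/6}.\tag{3}$$
Since $|u^\top x_t|\le\max_k|u^\top X_{t,k}|$, the variable $u^\top x_t$ has conditional sub-Gaussian norm at most $C\sqrt L\|u\|$. Similarly, $\mathbb E_{t-1}\|x_t\|^8\le Cd^4$.

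**Lemma 1.** *Under any rule, with probability at least $1-n^{-4}$, the following hold for all $t\le n$.*

*(a) $\|X_{t,k}\|^2\le4d$ for all $k$.*

*(b) $\big\|\sum_{s\le t}(x_sx_s^\top-M_s)\big\|\le CL(\sqrt{dt}+d)$.*

*(c) $V_t\succeq ctK^{-2}I$ if $t\ge CdL$.*

*(d) $\|\widehat\theta_t-\theta^*\|_{V_t}^2\le CdL$ and $\|\theta^0-\theta^*\|_{W_n}^2\le CdL$.*

*Proof.* Part (a) is Gaussian norm concentration. For (b), apply (F2) to $(u^\top x_s)^2$ over a $1/4$-net of the sphere. Part (d) follows from (a) and (F1).

For (c), fix a unit $u$. By (3), outside probability $e^{-t/6}$ at least half of the values $\chi_s(u)$, $s\le t$, equal $-1$. Then $\sum_{s\le t}(u^\top x_s)^2\ge t/(32K^2)$. Take a union bound over a net of mesh $c/(K\sqrt d)$, which has at most $e^{CdL}$ points. Part (a) extends the bound to the sphere. ∎

The next lemma uses an entropy bound for selection, in the spirit of [19].

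**Lemma 2.** *Let $x$ be selected from one menu, and let $h\ge0$ be any random variable with finite mean $\bar h$. Put $\widetilde M=\mathbb E[xx^\top/(1+h)]$ and $\omega=(1+C\epsilon)(1+\bar h/\epsilon^2)$. For $\epsilon\le\epsilon_0$,*
$$\|\widetilde M^{-1}\|\le\omega/\rho,\qquad\operatorname{tr}\widetilde M^{-1}\le\omega\Gamma.$$

*Proof.* The event $\mathcal G=\{h\le\bar h/\epsilon^2\}$ has probability at least $1-\epsilon^2$. Let $N=\mathbb E[xx^\top\mid\mathcal G]$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. Then $\widetilde M\succeq(1-\epsilon^2)N/(1+\bar h/\epsilon^2)$.

For a unit $u$, the variable $\min_k|u^\top X_k|$ stochastically dominates $Y$. Coupling the two gives
$$u^\top Nu\ge\mathbb E[Y^2\mathbb 1_{\mathcal G}]\ge\rho-\epsilon(\mathbb EY^4)^{1/2}\ge(1-C\epsilon)\rho.$$
This bounds $\lambda_1$ and proves the first claim.

For $B\succeq0$, Jensen's inequality gives
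$$e^{-\operatorname{tr}(BN)/2}\le2\sum_k\mathbb Ee^{-X_k^\top BX_k/2}\le2K\det(I+B)^{-1/2}.$$
Equivalently,
$$\operatorname{tr}(BN)\ge\log\det(I+B)-2\log(2K).\tag{4}$$
Take $B=(N^{-1}-I)_+$ and write $\psi(\lambda)=\lambda-1-\log\lambda$. We obtain $\sum_{\lambda_j<1}\psi(\lambda_j)\le2\log(2K)$.

It follows that $1/\lambda_j\le e(2K)^{2/j}$, and that at most $C\log K$ eigenvalues are below $1/2$. Those with $j\ge2$ contribute at most $CK+CK^{2/3}\log K\le CK$ to $\operatorname{tr}N^{-1}$. On $[1/2,1]$ we have $(1/\lambda-1)^2\le8\psi(\lambda)$. By Cauchy–Schwarz, the eigenvalues that are at least $1/2$ contribute at most $d+C\sqrt{d\log K}$. Adding $1/\lambda_1$ proves the second claim. ∎

Taking $h=0$ and $\epsilon\to0$ gives the bounds on $M_t^{-1}$ used in Sections 4.1 and 6.

**Lemma 3.** *Let $N_t$ be a Euclidean martingale with $N_0=0$. Let $\sigma_t^2$ be a deterministic affine function of $t$ with nonnegative coefficients. Outside probability $C/L$, the following holds for all $t\le n$: if $\mathbb E_{s-1}\|N_s-N_{s-1}\|^2\le\sigma_s^2$ for all $s\le t$, then $\|N_t\|\le L\sigma_t\sqrt t$.*

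*Proof.* Stop before the first violation of the moment bound. Doob's inequality gives failure probability at most $4/L^2$ on each of the $O(L)$ dyadic time blocks. ∎

## B Analysis of Gradient-based EVOI

Theorem 1(a) follows from Lemma 1(c) and (d). For part (b), split off the first coordinate:
$$x_t=(w_t,g_t),\qquad\delta_t=\widehat\theta_t-\theta^*=(b_t,f_t),\qquad V_t=\begin{pmatrix}A_t&B_t^\top\\B_t&G_t\end{pmatrix}.$$
With $S_t=\sum_{s\le t}g_s\eta_s$, the normal equations are
$$A_tb_t+B_t^\top f_t=\sum_{s\le t}w_s\eta_s-1,\qquad B_tb_t+G_tf_t=S_t.\tag{5}$$
Rule (1) picks the candidate $x=(w,g)$ minimizing $w\,x^\top\widehat\theta_{t-1}$. Put $\kappa=(1-\rho)/2\in[0.3,0.5]$.

**Lemma 4.** *Condition on a history with estimate $\widehat\theta=(1+b,f)$, and let $(w,g)$ be the next query. Then $\mathbb E\|g\|^2=d+O(L)$. If $b>-1$, then $\mathbb Egg^\top\succeq I/2$. If $\gamma:=|b|+K\|f\|\le L^{-2}$, then $\mathbb Ew^4\le CK^{-4}$ and*
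$$\mathbb Ew^2=\rho(1+\widetilde O(\gamma)),\qquad\mathbb E[wg]=-\kappa(1+\widetilde O(\gamma))f,\qquad\|\mathbb Egg^\top-I\|=\widetilde O(\gamma).$$

*Proof.* Let $u=f/\|f\|$, or any unit vector if $f=0$, and let $\zeta=u^\top g$. The score depends only on $(w,\zeta)$. The other $d-2$ coordinates of the winner are therefore standard Gaussian and independent of $(w,\zeta)$. This proves the first claim.

Suppose $b>-1$, and let $2\phi<\pi/2$ be the angle between $\widehat\theta$ and $\mathbf e_1$. Rotate coordinates by
$$w=P\cos\phi-Q\sin\phi,\qquad\zeta=P\sin\phi+Q\cos\phi.$$
The winner minimizes $P_k^2-Q_k^2\tan^2\phi$ over independent standard normal pairs. Let $p$ and $q$ be the second moments of its coordinates $P$ and $Q$. By sign symmetry $\mathbb EPQ=0$, so
$$\mathbb Ew^2=p\cos^2\phi+q\sin^2\phi,\quad\mathbb E\zeta^2=p\sin^2\phi+q\cos^2\phi,\quad\mathbb E[wg]=-\frac{q-p}{2\|\widehat\theta\|}f.\tag{6}$$
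The indicator that $k$ wins is nondecreasing in $Q_k^2$. Hence $q\ge1$ and $\mathbb E\zeta^2\ge1/2$.

The winner satisfies $\min_kP_k^2\le P^2\le\min_kP_k^2+Q^2\tan^2\phi$. Thus
$$\rho\le p\le\rho+q\tan^2\phi,\qquad|w|\le\min_k|P_k|+C\phi\max_k|Q_k|.$$
The winner differs from $\arg\min_k|P_k|$ only if the two smallest values of $|P_k|$ are within $s=\tan\phi\max_k|Q_k|$ of each other. Let $F$ be the distribution function of $|P_k|$, whose density is at most $1$. Given the $Q_k$, this event has probability at most $K(K-1)s\int(1-F)^{K-2}\,dF=Ks$. Therefore $q\le1+CL^{3/2}K\phi$.

If $\gamma\le L^{-2}$, then $\phi\le C\gamma/K$ and $\|\widehat\theta\|=1+O(\gamma)$. The remaining claims follow from (6) and the bound on $|w|$. ∎

*Proof of Theorem 1(b).* We work on the event of Lemma 1 and on $\{|w_t|,|\eta_t|\le C\sqrt L\text{ for all }t\}$. Along the way we discard a bounded number of events of probability at most $C/L$.

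**Step 1: the first coordinate receives little information.** We claim that for all $t\le n$,
$$A_t=\widetilde O(d+t/K^2).\tag{7}$$
This is immediate if $K\le CL$. Otherwise, outside probability $1/n$, every menu contains a candidate with $|w|\le CL/K$ and $w\,g^\top f_{t-1}\le0$. Put $v_t=x_t^\top\delta_{t-1}$, so that the winner's objective is $w_t^2+w_tv_t$. Comparing with that candidate gives
$$w_t^2\le v_t^2+C|1+b_{t-1}|L^2/K^2.\tag{8}$$
Let $\ell_t=x_t^\top V_{t-1}^{-1}x_t$. The Sherman–Morrison formula gives
$$\|\delta_t\|_{V_t}^2-\|\delta_{t-1}\|_{V_{t-1}}^2=\frac{-v_t^2+2v_t\eta_t+\ell_t\eta_t^2}{1+\ell_t}.$$
By (F1), $\sum_t\min(1,\ell_t)\le CdL$. The Gaussian exponential martingale gives, outside probability $1/n$,
$$\sum_t\frac{v_t\eta_t}{1+\ell_t}\le\frac14\sum_t\frac{v_t^2}{1+\ell_t}+CL.$$
Summing the identity therefore yields $\sum_tv_t^2/(1+\ell_t)\le CdL^2$.

At most $CdL$ steps $s$ have $\ell_s>1$ or $s\le CdL$, and each adds at most $CL$ to $A_t$. On the other steps, use (8) and the bound $|b_s|\le CK\sqrt{dL/s}$ from Lemma 1. The total is $\widetilde O(d+t/K^2+\sqrt{dt}/K)$, which proves (7).

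**Step 2: the other coordinates are estimated well.** Put $\gamma_t=K\sqrt{d/t}$. For $t\ge CK^2dL$ we have $|b_t|\le1/2$. Lemmas 4 and 1(b) then give $G_t\succeq tI/4$ for $t\ge K^2dL^3$. For such $t$, by (7),
$$\tfrac12\sqrt t\,\|f_t\|\le\|\delta_t\|_{V_t}+|b_t|\sqrt{A_t}=\widetilde O(\sqrt d).$$
So $|b_t|+K\|f_t\|=\widetilde O(\gamma_t)$. Fix an absolute constant $C_1\ge3$ such that this quantity is at most $L^{-2}$ for $t\ge n_0:=\lceil K^2dL^{C_1}\rceil$. All of Lemma 4 applies after time $n_0$. Hidden exponents below may depend on $C_1$, but not on $C_0$.

**Step 3: the sufficient statistics.** We sum the conditional means of increments and bound the martingale parts by Lemma 3. First, $\|S_t\|=\widetilde O(\sqrt{dt})$ for all $t$. The following conclusions hold for $t\ge n_0$.

- The increments of $\|S_t\|^2$ have mean $d+O(L)$ and second moment $\widetilde O(dt+d^2)$. Hence $\|S_t\|^2=dt(1+\widetilde O(d^{-1/2}))$.
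- By (7) and Lemma 1(b), $\|B_{n_0}\|^2\le A_{n_0}\|G_{n_0}\|=\widetilde O(dn_0)$. Later increments of $B_t$ have mean $\widetilde O(\sqrt{d/t})$ and second moment $\widetilde O(d)$. Hence $\|B_t\|=\widetilde O(\sqrt{dt})$.
- By (7), $A_{n_0}=\widetilde O(d)$. Later increments have mean $\rho(1+\widetilde O(\gamma_t))$ and second moment $O(K^{-4})$. Hence $A_t=\rho t(1+\widetilde O(\gamma_t))$.
- By Lemmas 4 and 1(b), $\|G_t-tI\|=\widetilde O(n_0+t\gamma_t+\sqrt{dt})=\widetilde O(t\gamma_t)$.

The second equation in (5) now gives
$$\|tf_t-S_t\|\le\|G_t-tI\|\,\|f_t\|+\|B_t\|\,|b_t|=\widetilde O(\gamma_t\sqrt{dt}).\tag{9}$$

**Step 4: the bias.** The increment of $B_t^\top S_t$ is $w_tg_t^\top S_{t-1}+\eta_tg_t^\top B_t$. For $t>n_0$ its conditional second moment is $\widetilde O(dt)$. By Lemma 4 and (9), its conditional mean is
$$-\kappa(1+\widetilde O(\gamma_t))f_{t-1}^\top S_{t-1}=-\kappa d\big(1+\widetilde O(\gamma_t+d^{-1/2})\big).$$
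Also $|B_{n_0}^\top S_{n_0}|=\widetilde O(dn_0)$. Lemma 3 and (9) therefore give
$$B_n^\top f_n=-\kappa d\big(1+\widetilde O(\gamma_n+d^{-1/2})\big).$$
The Gaussian exponential martingale with parameter $\pm K/\sqrt n$, together with (7), gives $|\sum_tw_t\eta_t|=\widetilde O(\sqrt n/K)$. Substituting into the first equation in (5), and using $n\ge K^2d$,
$$b_n=\frac{\kappa d}{\rho n}\Big(1+\widetilde O\Big(\sqrt{\frac{K^2d}n}+\sqrt{\frac n{K^2d^2}}\Big)\Big).$$
For large $C_0$, the relative error is $O(1/L)$. ∎

## C Error Analysis of Algorithm 1

*Proof of Theorem 2.* Define $P_n$ by the same formula as $P_0,\dots,P_{n-1}$. These matrices are nonincreasing, and $\|P_0\|\le\epsilon^3n/d^2$.

Let $H=\sum_th_t$. On the event of Lemma 1, (F1) gives $\sum_tx_t^\top W_{t-1}^{-1}x_t\le2dL$, so $H\le3\epsilon^3n$. Off that event, use $h_t\le\|P_0\|\|x_t\|^2$ and Cauchy–Schwarz. This yields $\mathbb EH\le4\epsilon^3n$.

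Fix a unit vector $a$. Define
$$r_t=R_ta,\qquad u_t=P_{t-1}\bar R_ta,\qquad\Phi_t=\sum_{s\le t}(a^\top z_s)^2+\|r_t\|_{P_t}^2.$$
The vector $u_t$ is determined before menu $t$, and $a^\top z_t=u_t^\top x_t/(1+h_t)$. Expanding the update gives
$$(a^\top z_t)^2+\|r_t\|_{P_{t-1}}^2=\|\bar R_ta\|_{P_{t-1}}^2-\frac{(u_t^\top x_t)^2}{1+h_t}.\tag{10}$$
In particular $\|r_t\|_{P_t}\le t\|P_0\|^{1/2}$, so the expectations below are finite. For $t\le m$ we have $\|\bar R_ta\|^2_{P_{t-1}}\le\|r_{t-1}\|^2_{P_{t-1}}+2a^\top u_t$. Thus
$$\Phi_t-\Phi_{t-1}\le2\cdot\mathbb 1\{t\le m\}\,a^\top u_t-\frac{(u_t^\top x_t)^2}{1+h_t}.\tag{11}$$

**Step 1: the noise term.** Let $\widetilde M_t=\mathbb E_{t-1}[x_tx_t^\top/(1+h_t)]$. Since $2a^\top u-u^\top\widetilde M_tu\le a^\top\widetilde M_t^{-1}a$ for every $u$, (11) gives
$$\mathbb E\Big(\sum_ta^\top z_t\eta_t\Big)^2\le\mathbb E\Phi_n\le\sum_{t\le m}\mathbb E\,a^\top\widetilde M_t^{-1}a.$$
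By Lemma 2 and $\mathbb EH\le4\epsilon^3n$, this is at most $(1+C\epsilon)n/\rho$. Summing the display over an orthonormal basis and using the trace bound instead gives $\mathbb E\|\sum_tz_t\eta_t\|^2\le(1+C\epsilon)n\Gamma$.

**Step 2: the potential at time $m$.** Use $v^2/(1+h)\ge16K|v|-64K^2(1+h)$ in (11). For $t\le m$,
$$\Phi_t-\Phi_{t-1}\le2\|u_t\|\chi_t(u_t)+64K^2(1+h_t).$$
Stop at time $m$, or earlier if $\Phi_t$ exceeds $F=C_2^2K^2n$. Up to and including the stopping time,
$$\|u_t\|\le\sqrt{\|P_0\|F}+\|P_0\|\le U:=(C_2+1)Kn/d.$$
By (3) and the maximal inequality for supermartingales, the stopped sum $\sum_t\|u_t\|\chi_t(u_t)$ stays below $7dU$ outside probability $e^{-7d}$. On the event of Lemma 1, the stopped potential is then at most $14(C_2+1)Kn+256K^2n$. This is less than $F$ for a large constant $C_2$. Hence $\Phi_m\le F$.

**Step 3: contraction.** For $t>m$, (10) shows that $\|r_t\|_{P_t}^2$ is nonincreasing. Moreover, $\|u_t\|^2\ge\frac{\epsilon^3}{4d}\|r_{t-1}\|_{P_{t-1}}^2$. Each step with $\chi_t(u_t)=-1$ and $h_t\le1$ therefore multiplies this squared norm by at most $1-\epsilon^3/(128K^2d)$.

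By (3), $\sum_{t>m}\chi_t(u_t)\le7d$ outside probability $e^{-7d}$. At most $3\epsilon^3n$ steps have $h_t>1$. So at least $\epsilon n/4-4d$ steps contract, and
$$\|r_n\|_{P_n}^2\le CK^2n\exp\big(-c\epsilon^4n/(K^2d)\big).$$
A union bound over a $1/2$-net of $5^d$ unit vectors gives the same bound, with a larger $C$, for the squared operator norm $\|P_n^{1/2}R_n\|^2$. The total failure probability is at most $n^{-4}+2\cdot5^de^{-7d}\le2n^{-4}$.

**Step 4: the bias term.** We have $W_n^{-1}\preceq\frac{dL}{\epsilon^3n}P_n$. By Lemma 1(d),
$$\frac1m\|R_n^\top(\theta^0-\theta^*)\|\le\frac1m\|W_n^{-1/2}R_n\|\,\|\theta^0-\theta^*\|_{W_n}\le C\epsilon^{-3/2}\frac{KdL}n\,e^{-c\epsilon^4n/(K^2d)}.$$
Projection and clipping do not increase the error, and they bound it by $2$ on the failure event. The theorem follows from (2), Step 1 and Minkowski's inequality. ∎

## D Proof of the Lower Bounds

Take $\mu_k=0$ and, by rotation, $a=\mathbf e_1$.

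*Proof of Theorem 3(a).* Select the candidate whose first coordinate is smallest in absolute value. The record has Fisher information $n\operatorname{diag}(\rho,1,\dots,1)$. Use independent priors from (F5), with half-width $2^{-1/2}$ for the first coordinate and $(2d)^{-1/2}$ for the others. They are supported in the unit ball. Apply (F5) to each coordinate, conditionally on the others, and use $2\pi^2<20$. ∎

*Proof of Theorem 3(b).* Set
$$\delta=\min\Big\{\frac12,\frac{c_1Kd}{nL^{5/2}}\Big\},\qquad\lambda=1000nL,\qquad N=2\lceil3L\rceil,\qquad\ell=L^{-1/2},$$
and let $s_j=\ell\big(j-\frac{N+1}2\big)$ for $1\le j\le N$. Since $d\le n\le cK^2d/L^3$, we have $K\ge c^{-1/2}L^{3/2}$.

Write $\varphi_\tau$ for the density of $\mathcal N(0,\tau)$. By (F6) and a Gaussian tail bound, for all $u\in\mathbb R$ and $\tau\ge1/2$,
$$\sum_j\ell\varphi_\tau(s_j-u)\le1+n^{-3},\qquad Z:=\sum_j\ell\varphi_1(s_j)\ge1-2n^{-3}.\tag{12}$$

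Under hypothesis $\omega\in\{-1,1\}$, the preference is $\theta^*=(\omega\delta,\vartheta)$ with $\vartheta\sim\mathcal N(0,I_{d-1}/\lambda)$. We construct one law $\mathbb Q$ on records that both hypotheses can imitate.

**Step 1: the common law.** Maintain a state $(\bar m,\Delta,\Sigma)$, initially $(0,0,I/\lambda)$. In each round, put $v=(\delta,\Delta)$ and draw a menu. Shortlist the $N$ candidates with the smallest $|v^\top X|$, and label them $X_j=(w_j,g_j)$ in that order. Call the menu *regular* if:

- $|v^\top X_j|\le CL\|v\|/K$ and $\|g_j\|^2\le4d$ for all $j\le N$;
- the $N\times N$ Gram matrix of the $g_j$ has least eigenvalue at least $d/4$.

The process *halts* if the menu is irregular, if $\|\Delta\|>\delta$, or if $\|\Sigma^{-1}\|>2\lambda$.

Otherwise, let $\xi$ be the minimum-norm solution of
$$v^\top X_j+s_j\,g_j^\top\xi=0,\qquad j=1,\dots,N.\tag{13}$$
Since $\sum_js_j^{-2}\le\pi^2L$, a small $c_1$ ensures
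$$\|\xi\|^2\le\frac{CL^3\delta^2}{K^2d}\le\frac d{\lambda^2},\qquad r:=\xi^\top\Sigma^{-1}\xi\le\frac12.\tag{14}$$
Put $\check\Sigma=\Sigma-\xi\xi^\top$, which is positive definite. Choose $j$ with probability $\ell\varphi_1(s_j)/Z$, and draw $y\sim\mathcal N(g_j^\top\bar m,\,1+g_j^\top\check\Sigma g_j)$. The new state is
$$\Delta'=\Delta+s_j\xi,\qquad\Sigma'=(\check\Sigma^{-1}+g_jg_j^\top)^{-1},\qquad\bar m'=\bar m+\Sigma'g_j(y-g_j^\top\bar m).$$
The state is a function of the record. We freeze it after a halt.

**Step 2: halting is unlikely.** A menu is irregular with conditional probability at most $n^{-3}$. The first condition follows from a binomial Chernoff bound and norm concentration. For the second, project the $g_j$ onto a $(d-2)$-dimensional subspace orthogonal to $\Delta$. The shortlist does not depend on these projections, so they are independent standard Gaussian vectors and (F3) applies.

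The points $s_j$ are symmetric, so $\Delta$ is a martingale under $\mathbb Q$. By (14), its final second moment is at most $CnL^3\delta^2/(K^2d)\le\delta^2/100$. By Doob's inequality, $\|\Delta\|$ ever exceeds $\delta$ with probability at most $0.01$.

The increment of $\Sigma^{-1}$ in a round without halting is
$$J=\frac{\Sigma^{-1}\xi\xi^\top\Sigma^{-1}}{1-r}+g_jg_j^\top,\qquad0\preceq J\preceq12dI.$$
Put $G=\sum_{i\le N}g_ig_i^\top$. Shortlisting only lowers the second moment along $v$, so $\mathbb E_{t-1}G\preceq NI$. Since $\xi$ lies in the span of the $g_i$, regularity and (14) give $\xi\xi^\top\preceq4G/\lambda^2$. Hence $\mathbb E_{t-1}J\preceq33NI\preceq231LI$.

Apply (F4) to the centered increments with $R=12d$, $\sigma^2=12d\cdot231nL$ and $u=769nL$. The sum of the increments has norm at most $\lambda$ outside probability $n^{-3}$. Altogether, $\mathbb Q(\text{no halt})\ge0.95$.

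**Step 3: both hypotheses imitate $\mathbb Q$.** Given $(\omega,\vartheta)$, the rule computes the state from the record. Until a halt, it assigns to candidate $j$ the probability
$$\pi_j=(1-n^{-2})\,\ell\,\varphi_{1-r}\big(s_j-\omega\,\xi^\top\Sigma^{-1}(\vartheta-\bar m-\omega\Delta)\big).$$
By (12), $\sum_j\pi_j\le1$ for every $\vartheta$. The remaining probability is added to candidate $1$. After a halt the rule is arbitrary. Answers always follow the true model.

Let $p_\omega$ be the joint density of $\vartheta$ and the first $t$ rounds, and let $q$ be the density of those rounds under $\mathbb Q$. We claim that on records without a halt,
$$p_\omega(\vartheta,\text{record})\ge\big((1-n^{-2})Z\big)^t\,q(\text{record})\,\mathcal N(\vartheta;\bar m+\omega\Delta,\Sigma).\tag{15}$$
This holds at $t=0$. For the inductive step, the menu has the same density on both sides. Gaussian conditioning gives
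$$\pi_j\,\mathcal N(\vartheta;\bar m+\omega\Delta,\Sigma)=(1-n^{-2})\,\ell\varphi_1(s_j)\,\mathcal N(\vartheta;\bar m+\omega\Delta',\check\Sigma).$$
Multiply by the answer density $\varphi_1(y-\omega\delta w_j-g_j^\top\vartheta)$. By (13), the predictive mean of $y$ is
$$g_j^\top\bar m+\omega(\delta w_j+g_j^\top\Delta')=g_j^\top\bar m.$$
Its predictive variance is $1+g_j^\top\check\Sigma g_j$. Both agree with $\mathbb Q$. The remaining factor is $\mathcal N(\vartheta;\bar m'+\omega\Delta',\Sigma')$, which proves (15).

**Step 4: testing.** Integrate (15) over $\vartheta$. By (12), both record laws dominate $0.9\,\mathbb Q$ on records without a halt. Their total variation distance is therefore at most $0.15$.

Condition both priors on $\|\vartheta\|\le1/2$, so that $\|\theta^*\|\le1$. This changes each law by at most $4d/\lambda\le0.01$. The resulting laws are mixtures of admissible instances, with item values $\delta$ and $-\delta$, and are within $0.2$ in total variation. Under one of them, any estimator errs by at least $\delta$ with probability at least $0.4$. Hence $\mathcal E_{\rm item}\ge\sqrt{0.4}\,\delta$. ∎

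## E Regret Analysis

*Proof of Proposition 1.* Fix $t\ge CdL^2/b$. Let $m=\lfloor bt\rfloor$ and $W=I+\sum_{s\le m}x_sx_s^\top$.

Inequality (4) holds for every $M_s$, and hence for their average. Take $B$ to be the projector onto the eigenvectors of that average with eigenvalues below $1/2$. Then (4) shows that there are at most $CL$ of them. By Lemma 1(b), $W$ has at most $CL$ eigenvalues below $m/4$. Raise these to $m/4$ and call the result $W'$.

Let $A$ be the sum of the outer products of the arms played in rounds $(t,2t]$, so that $\operatorname{tr}A\le t$. Then
$$\log\frac{\det(W+A)}{\det W}\le\operatorname{tr}(W'^{-1}A)+\log\frac{\det W'}{\det W}\le C(1/b+L^2).$$
By (F1) and optimism, an arm $a$ played with full Gram matrix $V$ has regret at most $C\sqrt{dL}\min(1,\|a\|_{V^{-1}})$. The matrix $V$ dominates $W$ plus the outer products of the earlier arms in the block. The potential bound in (F1) and Cauchy–Schwarz bound the regret of the block by $C\sqrt{dLt(1/b+L^2)}$. Sum over dyadic blocks, and charge $2$ to each of the first $CdL^2/b$ rounds. ∎

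## F Technical Inequalities

**(F1) Self-normalization and elliptical potential [10].** Consider ridge regression with regularizer $\lambda$, Gram matrix $V_t$, $\|\theta^*\|\le1$ and conditionally 1-sub-Gaussian noise. With probability at least $1-\delta$, for all $t$,
$$\|\widehat\theta_t-\theta^*\|_{V_t}\le\sqrt\lambda+\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}.$$
For any $V_0\succ0$, we also have $\sum_{s\le t}\min(1,\|x_s\|^2_{V_{s-1}^{-1}})\le2\log(\det V_t/\det V_0)$.

**(F2) Bernstein's inequality.** A sum of $t$ martingale differences with conditional sub-exponential norms at most $\kappa$ has absolute value at most $C\kappa(\sqrt{tu}+u)$ outside probability $2e^{-u}$. The proof for independent variables in [20] applies to conditional moment generating functions.

**(F3) Gaussian matrices [20].** A $p\times N$ standard Gaussian matrix has least singular value at least $\sqrt p-\sqrt N-u$ outside probability $2e^{-u^2/2}$.

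**(F4) Matrix Freedman inequality [21].** Suppose a symmetric $d\times d$ matrix martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $\sigma^2$. Its largest eigenvalue ever reaches $u$ with probability at most $d\exp\big(-\frac{u^2/2}{\sigma^2+Ru/3}\big)$.

**(F5) Van Trees inequality [22].** In a regular scalar model with constant Fisher information $\mathcal I$ and prior density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$, every estimator has Bayes squared error at least $1/(\mathcal I+\pi^2/r^2)$.

**(F6) Poisson summation.** For all $u\in\mathbb R$ and $\ell,\tau>0$,
$$\Big|\sum_{j\in\mathbb Z}\ell\varphi_\tau(\ell j-u)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2\tau k^2/\ell^2}.$$
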